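\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[comma,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bbm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{exam}{Example}[section]

\newcommand{\1}{\mathbbm{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\operatorname{OT}}
\newcommand{\tv}{\mathrm{TV}}

\title{Schr\"odinger bridge with transport relaxation:\\
a short proof of the blow-up limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Xu, and Zhang replace the marginal constraints of the Schr\"odinger bridge by transport penalties.
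For discrete marginals and a reference measure with a density, they show that, as the penalty blows up, the optimizer tends to a discrete Schr\"odinger bridge and the value diverges logarithmically.
We give a short, self-contained proof of this theorem and of the finite-dimensional duality behind it.
Both follow from one elementary estimate: the duality gap of any pair of potentials is at most the relative entropy between two finite matrices.
The proof also identifies the optimizer, asymptotically in total variation, as an explicit Gaussian mixture.
Finally, we show by an example that uniqueness of the dual optimizer needs more than absolute continuity of the reference measure.
\end{abstract}

\section{Introduction}
The problem of \citet{schrodinger1932} asks for the coupling of two distributions \(\mu,\nu\in\mathscr{P}(\R^{d})\) that is closest in relative entropy to a reference law \(\gamma\in\mathscr{P}(\R^{d}\times\R^{d})\).
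When the marginals come from data, they take the form \(\mu=\sum_{i=1}^{n}a_{i}\delta_{x_{i}}\) and \(\nu=\sum_{j=1}^{m}b_{j}\delta_{y_{j}}\).
If \(\gamma\) has a density \(\rho\), every coupling then has infinite entropy.
For this reason \citet{jiang2026} introduced the transport-relaxed Schr\"odinger bridge, which is the minimizer \(\pi^{*,\eps}\) of
\begin{equation}
\label{eqn-primal}
I^{\eps}(\pi):=\eps^{-1}\ot(\mu,\pi_{x})+\eps^{-1}\ot(\nu,\pi_{y})+H(\pi|\gamma),
\qquad \pi\in\mathscr{P}(\R^{d}\times\R^{d}).
\end{equation}
Here \(\pi_{x},\pi_{y}\) are the marginals of \(\pi\), and \(\ot\) is the transport cost for \(\frac12\|\cdot-\cdot\|^{2}\).

Their Theorem 4.2 describes what happens as \(\eps\to0\).
Put \(\sigma=\sum_{i,j}(2\pi)^{d}\rho(x_{i},y_{j})\delta_{(x_{i},y_{j})}\), and let \(\pi^{*,0}\) minimize \(H(\cdot|\sigma)\) over the set \(\Pi(\mu,\nu)\) of couplings.
If \(\rho\) is positive, bounded, and continuous at the points \((x_{i},y_{j})\), then
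\begin{equation}
\label{eqn-main}
\pi^{*,\eps}\to\pi^{*,0}\text{ weakly}
\qquad\text{and}\qquad
I^{\eps}(\pi^{*,\eps})=-d\ln\eps+H(\pi^{*,0}|\sigma)+o(1).
\end{equation}
This rests on their Theorem 3.3, which solves \eqref{eqn-primal} through a finite-dimensional dual problem.
The purpose of this note is to prove both results from scratch by a simpler argument.

\subsection{Main results}
A pair of potentials \((u,v)\in\R^{n+m}\) determines a dual value \(D\), a Gibbs probability measure \(G\), and the \(n\times m\) matrix \(q\) of masses that \(G\) gives to the products of Laguerre cells.
Our main tool, Lemma \ref{lem-gap}, gives for \emph{any} potentials and any \(p\in\Pi(\mu,\nu)\)
\begin{equation}
\label{eqn-sandwich}
H(\pi^{*,\eps}|G)\ \leq\ I^{\eps}(\pi^{*,\eps})-D\ \leq\ H(p|q).
\end{equation}
The left inequality is weak duality with its remainder kept.
The right one comes from rescaling \(G\) on each cell so that its masses become \(p\).

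We apply the lemma twice.
First, we choose potentials for which \(q\) is itself a coupling.
The gap then vanishes, and we obtain strong duality together with existence and uniqueness of \(\pi^{*,\eps}\) (Theorem \ref{thm-dual}).
Second, we choose the potentials of the discrete bridge \(\pi^{*,0}\), \emph{which do not depend on \(\eps\)}.
One application of dominated convergence gives \(q\to\pi^{*,0}\), so the gap closes again and \eqref{eqn-main} follows (Theorem \ref{thm-blowup}).
The same computation shows that \(\pi^{*,\eps}\) is close in total variation to \(\pi^{*,0}\) convolved with a centered Gaussian of covariance \(\eps\,\mathrm{Id}\).

The second choice is the source of the simplification.
The original proof follows the exact dual optimizers as \(\eps\to0\).
It bounds them uniformly, identifies their subsequential limits by two arguments by contradiction, expands them to the next order, and invokes the stability of the discrete Schr\"odinger system.
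With fixed potentials, none of these steps arises.
For the duality, we dispense with measurable selection, the characterization of optimal transport plans, and a separate convexity argument for the primal problem.
Beyond basic calculus and integration, the only result we quote is Pinsker's inequality.

One assertion has to be amended.
Theorem 3.3 of \citet{jiang2026} states that the dual optimizer is unique, up to the obvious shift, for every absolutely continuous \(\gamma\).
Example \ref{exam} shows that this is false in general.
We prove uniqueness under a connectivity condition that every positive density satisfies.
The rest of their Theorem 3.3, and all of their Theorem 4.2, are proved with no added hypothesis.
We do not revisit their algorithms, or their conditional duality on Polish spaces (Theorem 3.1 there), which our argument does not need.

\subsection{Related literature}
The closest work is \citet{jiang2026}, which contains the only earlier proofs of the two theorems that we know of.
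Besides the statements, we take from it the dual functional, the construction of the optimizer from the first order condition, and the Gaussian change of variables that produces \(\sigma\).
Our contribution is to combine these through \eqref{eqn-sandwich}, evaluated at fixed potentials.
Other soft marginal constraints for Schr\"odinger bridges are studied in \citet{garg2024}, and a Wasserstein relaxation of entropic martingale transport in \citet{chen2026}.

The remaining ingredients are classical.
Prescribing the masses of Laguerre cells by a concave maximization goes back to \citet{aurenhammer1998}; \citet{bourne2018} treat the unbalanced case.
The one-marginal analogue of \eqref{eqn-primal} is the Moreau--Yosida regularization of the entropy, which \citet{leclerc2020} compute at empirical measures using Laguerre cells.
Lemma \ref{lem-disc} is the scaling theorem of \citet{sinkhorn1967}, and Lemma \ref{lem-balance} is its standard variational proof, stated so that it can be used twice.

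The lower bound in \eqref{eqn-sandwich} is an analogue of the Pythagorean inequality of \citet{csiszar1975}.
The competitor in the upper bound is in the spirit of the block approximation of \citet{carlier2017}, and of the rounding of approximate Sinkhorn plans in \citet{altschuler2017}.
The role of graph connectivity in the uniqueness of potentials is familiar from optimal transport; see \citet{staudt2022} and \citet{acciaio2023}.

\subsection{Outline}
Section \ref{sec-pre} fixes notation and solves the discrete bridge problem.
Section \ref{sec-dual} proves the gap estimate and deduces the duality.
Section \ref{sec-blowup} proves the blow-up limit.

\section{Preliminaries}
\label{sec-pre}
\subsection{Notations}
Throughout, \(\mu=\sum_{i=1}^{n}a_{i}\delta_{x_{i}}\) and \(\nu=\sum_{j=1}^{m}b_{j}\delta_{y_{j}}\) are probability measures on \(\R^{d}\), each written with distinct atoms and positive weights, and \(\gamma\) is a probability measure on \(\R^{2d}\).
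We write \(z=(x,y)\), \(z_{ij}=(x_{i},y_{j})\), and \((f\oplus g)(z)=f(x)+g(y)\).
A measure on the points \(z_{ij}\) is identified with its matrix of masses.
Thus \(\Pi(\mu,\nu)\) consists of the nonnegative matrices with row sums \(a\) and column sums \(b\).
Two pairs in \(\R^{n+m}\) are \emph{equivalent} if they differ by a multiple of \((\mathbf{1},-\mathbf{1})\).

The cost \(\ot(\mu,\mu')\) is the infimum of \(E[\frac12\|X-X'\|^{2}]\) over all \(X\sim\mu\) and \(X'\sim\mu'\).
For a probability measure \(P\) and a finite measure \(Q\), we set \(H(P|Q)=\int\ln(\mathrm{d}P/\mathrm{d}Q)\md P\) if \(P\ll Q\), and \(H(P|Q)=+\infty\) otherwise.
The norm \(\|\cdot\|_{\tv}\) is normalized to be the \(L^{1}\) norm of the density.
Pinsker's inequality \citep[Lemma 2.5]{tsybakov2009} states that for probability measures \(P\) and \(Q\),
\begin{equation}
\label{eqn-pinsker}
\|P-Q\|_{\tv}^{2}\leq 2H(P|Q).
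\end{equation}
In particular \(H(P|Q)>0\) unless \(P=Q\).

\subsection{Discrete Schr\"odinger bridge}
The following lemma supplies both choices of potentials.

\begin{lem}
\label{lem-balance}
Let \(Z:\R^{n+m}\to(0,\infty)\) be continuous and have partial derivatives everywhere.
Suppose that, for some \(\kappa>0\), all \((u,v)\), and all \(s,t\in\R\),
\[
Z(u+s\mathbf{1},v+t\mathbf{1})=e^{s+t}Z(u,v)
\quad\text{and}\quad
Z(u,v)\geq\kappa\, e^{\max_{i}u_{i}+\max_{j}v_{j}}.
\]
Then there is a point at which \(Z=1\), \(\partial_{u_{i}}Z=a_{i}\), and \(\partial_{v_{j}}Z=b_{j}\) for all \(i,j\).
\end{lem}
\begin{proof}
The function \(F=\langle a,u\rangle+\langle b,v\rangle-\ln Z\) is unchanged when a constant is added to \(u\) or to \(v\).
On the closed set \(\{\max_{i}u_{i}=\max_{j}v_{j}=0\}\), it is at most \(-\sum_{i}a_{i}|u_{i}|-\sum_{j}b_{j}|v_{j}|-\ln\kappa\).
Hence \(F\) has a global maximizer.
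Add a constant to \(u\) so that \(Z=1\) there, and use that the partial derivatives of \(F\) vanish.
\end{proof}

\begin{lem}
\label{lem-disc}
Let \(\sigma\) be an \(n\times m\) matrix with positive entries.
Then \(H(\cdot|\sigma)\) has a unique minimizer \(\pi^{*,0}\) on \(\Pi(\mu,\nu)\), and there is \((u^{0},v^{0})\in\R^{n+m}\) with
\[
\pi^{*,0}_{ij}=\sigma_{ij}e^{u^{0}_{i}+v^{0}_{j}}
\quad\text{and}\quad
H(\pi^{*,0}|\sigma)=\langle a,u^{0}\rangle+\langle b,v^{0}\rangle.
\]
\end{lem}
\begin{proof}
Lemma \ref{lem-balance}, applied to \(\sum_{i,j}\sigma_{ij}e^{u_{i}+v_{j}}\), gives \((u^{0},v^{0})\) for which the displayed matrix \(\pi^{*,0}\) lies in \(\Pi(\mu,\nu)\).
Every \(p\in\Pi(\mu,\nu)\) then satisfies \(H(p|\sigma)=H(p|\pi^{*,0})+\langle a,u^{0}\rangle+\langle b,v^{0}\rangle\).
\end{proof}

\section{Duality gap, existence, and uniqueness}
\label{sec-dual}
Fix \(\eps>0\).
For \((u,v)\in\R^{n+m}\), let
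\[
\varphi(x):=\max_{i}\Bigl\{u_{i}-\frac{\|x-x_{i}\|^{2}}{2\eps}\Bigr\},
\qquad
\psi(y):=\max_{j}\Bigl\{v_{j}-\frac{\|y-y_{j}\|^{2}}{2\eps}\Bigr\}.
\]
The Laguerre cell \(A_{i}\) is the set of \(x\) for which \(i\) is the smallest index attaining the first maximum.
Define \(B_{j}\) likewise from the second.
The sets \(C_{ij}:=A_{i}\times B_{j}\) partition \(\R^{2d}\).
We put
\begin{equation}
\label{eqn-objects}
Z:=\int e^{\varphi\oplus\psi}\md\gamma,
\qquad
G:=\frac{e^{\varphi\oplus\psi}}{Z}\,\gamma,
\qquad
q_{ij}:=G(C_{ij}),
\qquad
D:=\langle a,u\rangle+\langle b,v\rangle-\ln Z.
\end{equation}
Since \((1+\|z\|^{2})e^{\varphi\oplus\psi}\) is positive and bounded, \(G\) is a probability measure with finite second moment and the same null sets as \(\gamma\).

\begin{lem}[Gap estimate]
\label{lem-gap}
For every \((u,v)\in\R^{n+m}\), the following hold.
\begin{enumerate}[(i)]
\item \(I^{\eps}(\pi)\geq D+H(\pi|G)\) for all \(\pi\in\mathscr{P}(\R^{2d})\).
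Equality holds if \(\pi\) has finite second moment and \((\pi(C_{ij}))_{ij}\in\Pi(\mu,\nu)\).
\item \(\inf I^{\eps}\leq D+H(p|q)\) for all \(p\in\Pi(\mu,\nu)\).
\end{enumerate}
\end{lem}
\begin{proof}
(i) We may assume that \(\pi\) has finite second moment, as otherwise \(I^{\eps}(\pi)=+\infty\).
Then \(\varphi\) and \(\psi\) are integrable, and
\[
H(\pi|\gamma)=H(\pi|G)+\int\varphi\md\pi_{x}+\int\psi\md\pi_{y}-\ln Z.
\]
By definition \(\|x-x_{i}\|^{2}/(2\eps)\geq u_{i}-\varphi(x)\), with equality on \(A_{i}\).
Integrating against any coupling of \(\mu\) and \(\pi_{x}\), and doing the same in \(y\), we get
\[
\eps^{-1}\ot(\mu,\pi_{x})\geq\langle a,u\rangle-\int\varphi\md\pi_{x},
\qquad
\eps^{-1}\ot(\nu,\pi_{y})\geq\langle b,v\rangle-\int\psi\md\pi_{y}.
\]
If \(\pi_{x}(A_{i})=a_{i}\) for all \(i\), the map sending each \(A_{i}\) to \(x_{i}\) transports \(\pi_{x}\) to \(\mu\) and attains the first bound.
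Likewise the second is attained if \(\pi_{y}(B_{j})=b_{j}\) for all \(j\).
Adding the three relations proves (i).

(ii) We may assume that \(p_{ij}=0\) whenever \(q_{ij}=0\).
The measure
\[
\hat\pi:=\sum_{i,j:\,q_{ij}>0}\frac{p_{ij}}{q_{ij}}\,\1_{C_{ij}}G
\]
has finite second moment and cell masses \(p\).
By (i), \(I^{\eps}(\hat\pi)=D+H(\hat\pi|G)=D+H(p|q)\).
\end{proof}

The two dual objectives are
\begin{align*}
U^{\eps}(u,v)&:=\langle a,u\rangle+\langle b,v\rangle-Z+1,\\
J^{\eps}(f,g)&:=\sum_{i}a_{i}f^{c}(x_{i})+\sum_{j}b_{j}g^{c}(y_{j})-\int e^{f\oplus g}\md\gamma+1,
\end{align*}
where \(f,g:\R^{d}\to\R\) are Borel and \(f^{c}(x'):=\inf_{x}\{f(x)+\|x-x'\|^{2}/(2\eps)\}\).

\begin{asmp}
\label{asmp-ac}
The measure \(\gamma\) has a Lebesgue density \(\rho\).
\end{asmp}

\begin{thm}[Duality]
\label{thm-dual}
Under Assumption \ref{asmp-ac}, there is \((u^{*},v^{*})\in\R^{n+m}\) with the following properties, where a star marks the objects built from this pair.
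\begin{enumerate}[(i)]
\item The measure \(\pi^{*,\eps}:=e^{\varphi^{*}\oplus\psi^{*}}\gamma\) is the unique minimizer of \(I^{\eps}\).
\item \(U^{\eps}(u^{*},v^{*})=\max U^{\eps}=\sup J^{\eps}=\min I^{\eps}\).
\item Every maximizer \((u,v)\) of \(U^{\eps}\) satisfies \(e^{\varphi\oplus\psi}\gamma=\pi^{*,\eps}\), and \(u_{i}+v_{j}=u^{*}_{i}+v^{*}_{j}\) for all \((i,j)\) with \(\gamma(C^{*}_{ij})>0\).
The maximizer is unique up to equivalence if these \((i,j)\) are the edges of a connected bipartite graph on the rows and columns, and in particular if \(\rho>0\).
\end{enumerate}
\end{thm}
\begin{rmk}
To recover the form of \citet[Theorem 3.3]{jiang2026}, take \(\eps=1\) and substitute \(u_{i}=\alpha_{i}+\frac12\|x_{i}\|^{2}\), \(v_{j}=\beta_{j}+\frac12\|y_{j}\|^{2}\).
Then \(\varphi(x)=\max_{i}\{\langle x,x_{i}\rangle+\alpha_{i}\}-\frac12\|x\|^{2}\), similarly for \(\psi\), and \(U^{1}\) becomes their \(U(\alpha,\beta)\).
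\end{rmk}
\begin{proof}
\emph{Step 1.} We prove (i) by applying Lemma \ref{lem-balance} to the function \(Z\) in \eqref{eqn-objects}.
The two displayed conditions there hold with \(\kappa=\int\min_{i,j}e^{-\|z-z_{ij}\|^{2}/(2\eps)}\md\gamma>0\).
The integrand \(e^{\varphi\oplus\psi}\) is locally Lipschitz in \((u,v)\), uniformly in \(z\).
Ties in the maxima occur only on finitely many hyperplanes, which are \(\gamma\)-null.
So \(Z\) is continuous, and dominated convergence gives
\[
\partial_{u_{i}}Z=Z\sum_{j}q_{ij},\qquad\partial_{v_{j}}Z=Z\sum_{i}q_{ij}.
\]
We obtain \((u^{*},v^{*})\) with \(Z^{*}=1\) and \(q^{*}\in\Pi(\mu,\nu)\).
By Lemma \ref{lem-gap}(i), \(I^{\eps}(G^{*})=D^{*}\) and \(I^{\eps}(\pi)\geq D^{*}+H(\pi|G^{*})\) for all \(\pi\).
Thus \(G^{*}=\pi^{*,\eps}\) is the unique minimizer.

\emph{Step 2.} We prove (ii).
For any \((u,v)\), the inequality \(\ln Z\leq Z-1\) and Lemma \ref{lem-gap}(i) give
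\begin{equation}
\label{eqn-weak}
U^{\eps}(u,v)\leq D\leq\min I^{\eps}-H(\pi^{*,\eps}|G).
\end{equation}
Since \(U^{\eps}(u^{*},v^{*})=D^{*}=\min I^{\eps}\), it remains to compare \(U^{\eps}\) and \(J^{\eps}\).
We have \(\varphi^{c}(x_{i})\geq u_{i}\) and \(\psi^{c}(y_{j})\geq v_{j}\), so \(J^{\eps}(\varphi,\psi)\geq U^{\eps}(u,v)\).
Conversely, if \(J^{\eps}(f,g)>-\infty\), then \(u_{i}:=f^{c}(x_{i})\) and \(v_{j}:=g^{c}(y_{j})\) are finite.
For this pair \(\varphi\leq f\) and \(\psi\leq g\), so \(J^{\eps}(f,g)\leq U^{\eps}(u,v)\).

\emph{Step 3.} We prove (iii).
By \eqref{eqn-weak}, a maximizer \((u,v)\) has \(Z=1\) and \(G=\pi^{*,\eps}\).
Hence \(\varphi\oplus\psi=\varphi^{*}\oplus\psi^{*}\) holds \(\gamma\)-a.e.
If \(\gamma(C^{*}_{ij})>0\), that is, if \(q^{*}_{ij}>0\), the identity holds at some point of \(C^{*}_{ij}\), and there it gives \(u_{i}+v_{j}\leq u^{*}_{i}+v^{*}_{j}\).
All these inequalities are equalities, because
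\[
\sum_{i,j}q^{*}_{ij}(u_{i}+v_{j})=U^{\eps}(u,v)=U^{\eps}(u^{*},v^{*})=\sum_{i,j}q^{*}_{ij}(u^{*}_{i}+v^{*}_{j}).
\]
So \(u_{i}-u_{i}^{*}=v_{j}^{*}-v_{j}\) along every edge, and on a connected graph these numbers all coincide.
Finally, each \(A^{*}_{i}\) and \(B^{*}_{j}\) has positive Lebesgue measure since \(q^{*}\in\Pi(\mu,\nu)\).
Hence the bipartite graph is complete when \(\rho>0\).
\end{proof}

Assumption \ref{asmp-ac} alone does not make the dual optimizer unique.

\begin{exam}
\label{exam}
Let \(d=\eps=1\) and \(\mu=\nu=\frac12(\delta_{-1}+\delta_{1})\), with \(x_{1}=y_{1}=-1\).
Let \(\gamma\) be uniform on \([-2,-1]^{2}\cup[1,2]^{2}\).
For \(|t|<1\), take \(u=(t,-t)\) and \(v=(-t,t)\).
Then \(A_{1}=(-\infty,t]\) and \(B_{1}=(-\infty,-t]\), so the two squares lie in \(C_{11}\) and \(C_{22}\).
As \(u_{1}+v_{1}=u_{2}+v_{2}=0\), symmetry gives \(q_{11}=q_{22}=\frac12\).
Thus \(q\in\Pi(\mu,\nu)\), and \(D=\min I^{1}\) by Lemma \ref{lem-gap}.
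Therefore \((u-(\ln Z)\mathbf{1},v)\) maximizes \(U^{1}\).
These maximizers are pairwise inequivalent, since \(u_{1}-u_{2}=2t\).
\end{exam}

\section{Blow-up limit}
\label{sec-blowup}
We now let \(\eps\to0\).
From Theorem \ref{thm-dual} we need only the fact that \(\pi^{*,\eps}\) is well defined.
Let \(N^{\eps}_{ij}\) be the Gaussian law on \(\R^{2d}\) with mean \(z_{ij}\) and covariance \(\eps\,\mathrm{Id}\).

\begin{asmp}
\label{asmp-rho}
The density \(\rho\) is bounded, and it is continuous and positive at each \(z_{ij}\).
\end{asmp}

\begin{thm}[Blow-up limit]
\label{thm-blowup}
Under Assumptions \ref{asmp-ac} and \ref{asmp-rho}, put \(\sigma_{ij}=(2\pi)^{d}\rho(z_{ij})\), and let \(\pi^{*,0}\) be the unique minimizer of \(H(\cdot|\sigma)\) on \(\Pi(\mu,\nu)\).
As \(\eps\to0\),
\[
I^{\eps}(\pi^{*,\eps})=-d\ln\eps+H(\pi^{*,0}|\sigma)+o(1)
\qquad\text{and}\qquad
\Bigl\|\pi^{*,\eps}-\sum_{i,j}\pi^{*,0}_{ij}N^{\eps}_{ij}\Bigr\|_{\tv}\to0.
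\]
In particular, \(\pi^{*,\eps}\to\pi^{*,0}\) weakly.
\end{thm}
\begin{rmk}
This contains \citet[Theorem 4.2]{jiang2026}, where \(\rho\) is assumed positive everywhere and the conclusion is \eqref{eqn-main}.
\end{rmk}
\begin{proof}
Take \((u^{0},v^{0})\) from Lemma \ref{lem-disc}.
For each \(\eps\), let \(C^{\eps}_{ij},Z^{\eps},G^{\eps},q^{\eps},D^{\eps}\) be the objects of Section \ref{sec-dual} built from this one pair.

\emph{Step 1.} We compare \(G^{\eps}\) with the Gaussian mixture, cell by cell.
The Lebesgue densities of \(\eps^{-d}Z^{\eps}\1_{C^{\eps}_{ij}}G^{\eps}\) and of \(\pi^{*,0}_{ij}N^{\eps}_{ij}\) are the common factor
\[
\eps^{-d}\exp\Bigl(u^{0}_{i}+v^{0}_{j}-\frac{\|z-z_{ij}\|^{2}}{2\eps}\Bigr)
\]
multiplied by \((\1_{C^{\eps}_{ij}}\rho)(z)\) and by \(\rho(z_{ij})\), respectively.
Substituting \(z=z_{ij}+\sqrt{\eps}\,\xi\), with Jacobian \(\eps^{d}\), we find
\begin{align*}
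r_{\eps}&:=\sum_{i,j}\bigl\|\eps^{-d}Z^{\eps}\1_{C^{\eps}_{ij}}G^{\eps}-\pi^{*,0}_{ij}N^{\eps}_{ij}\bigr\|_{\tv}\\
&\phantom{:}=\sum_{i,j}e^{u^{0}_{i}+v^{0}_{j}}\int_{\R^{2d}}
\bigl|(\1_{C^{\eps}_{ij}}\rho)(z_{ij}+\sqrt{\eps}\,\xi)-\rho(z_{ij})\bigr|\,e^{-\|\xi\|^{2}/2}\md\xi.
\end{align*}
Fix \(\xi\).
At the point \(z_{ij}+\sqrt{\eps}\,\xi\), the \(i\)-th term in the maximum defining \(\varphi\) and the \(j\)-th term in that defining \(\psi\) do not depend on \(\eps\).
All other terms tend to \(-\infty\), because the atoms are distinct.
So this point lies in \(C^{\eps}_{ij}\) for all small \(\eps\).
As \(\rho\) is bounded and continuous at \(z_{ij}\), dominated convergence gives \(r_{\eps}\to0\).
Comparing total masses, we get \(|\eps^{-d}Z^{\eps}-1|\leq r_{\eps}\), and therefore
\begin{equation}
\label{eqn-laplace}
\eps^{-d}Z^{\eps}\to1,
\qquad
q^{\eps}\to\pi^{*,0},
\qquad
\Bigl\|G^{\eps}-\sum_{i,j}\pi^{*,0}_{ij}N^{\eps}_{ij}\Bigr\|_{\tv}\to0.
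\end{equation}

\emph{Step 2.} We close the gap.
Lemma \ref{lem-gap}, with \(\pi=\pi^{*,\eps}\) in (i) and \(p=\pi^{*,0}\) in (ii), gives
\[
0\leq H(\pi^{*,\eps}|G^{\eps})\leq I^{\eps}(\pi^{*,\eps})-D^{\eps}\leq H(\pi^{*,0}|q^{\eps}).
\]
The right side tends to \(0\), since \(q^{\eps}\to\pi^{*,0}\) and \(\pi^{*,0}\) has positive entries.
By Lemma \ref{lem-disc} and \eqref{eqn-laplace},
\[
D^{\eps}=H(\pi^{*,0}|\sigma)-\ln Z^{\eps}=H(\pi^{*,0}|\sigma)-d\ln\eps+o(1),
\]
which proves the expansion of the value.
By \eqref{eqn-pinsker}, \(\|\pi^{*,\eps}-G^{\eps}\|_{\tv}\to0\), and \eqref{eqn-laplace} then gives the total variation statement.
Weak convergence follows because \(N^{\eps}_{ij}\to\delta_{z_{ij}}\) weakly.
\end{proof}

\end{document}
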